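\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathds{1}}
\newcommand{\CC}{\mathds{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Entangled Gaussian states with local hidden state models for all measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that some entangled Gaussian states admit a local hidden state model for all measurements, Gaussian or not, so that one round of local measurements on one copy violates no steering or Bell inequality. When the steering party holds one mode and the other party any finite number, such states fill a fixed fraction of the entangled range of a noise parameter, which is read off from a Schur complement of the covariance matrix. The underlying result is that $n$ parallel uses of a phase-insensitive Gaussian channel, of any positive gain, make all measurements compatible strictly before the channel breaks entanglement. The margin depends on $n$ and is not evaluated numerically. The proof rests on a multiscale approximation theorem for entire functions.
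\end{abstract}

\maketitle

Entanglement, steering and Bell nonlocality are three increasingly strong ways in which a bipartite state can fail to be classical. A state $\rho_{AB}$ is {\it unsteerable} from $A$ to $B$ if it has a local hidden state (LHS) model \cite{Wiseman}. This means that there is one ensemble $\{\pi(dx),\sigma_x\}$ such that every positive operator valued measure (POVM) $M=\{M_o\}$ on $A$ obeys
\begin{equation}\label{lhs}
\Tr_A[(M_o\otimes\id)\rho_{AB}]=\int p(o|M,x)\,\sigma_x\,\pi(dx)
\end{equation}
for some probabilities $p(o|M,x)$. Such a state satisfies all Bell inequalities. Werner \cite{Werner}, for projective measurements, and Barrett \cite{Barrett}, for POVMs, found entangled states of finite dimension with this property. Their models are the reason why entanglement and steering are known to be different resources; see also \cite{Quintino}.

For Gaussian states of bosonic modes, the corresponding theory has been developed at the level of covariance matrices (CMs). Steering by Gaussian measurements is decided by a Schur complement of the CM \cite{Wiseman} and quantified by the Gaussian steerability $\mathcal G(A\rangle B)$ \cite{Kogias}. Lami, Hirche, Adesso and Winter \cite{LHAW} placed this quantity in the hierarchy
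\begin{equation}\label{hier}
\tfrac12\,\mathcal I_2(A:B)\ \geq\ \mathcal E_2(A:B)\ \geq\ \mathcal G(A\rangle B)\,,
\end{equation}
where $\mathcal I_2$ and $\mathcal E_2$ are the R\'enyi-2 mutual information and Gaussian entanglement of formation. Many states have $\mathcal E_2>0=\mathcal G$. However, as those authors point out, $\mathcal G=0$ does not imply (\ref{lhs}), since non-Gaussian measurements can steer where Gaussian ones fail \cite{Wollmann,Ji}. This leaves a basic question about the last step of (\ref{hier}). Is any entangled Gaussian state actually unsteerable, or does the gap exist only because the measurements were restricted?

The local models that we know of for entangled Gaussian states all restrict the measurements. They require them to be Gaussian \cite{Wiseman,HKS}, to satisfy a positivity condition in phase space \cite{Rahimi,Jabbour}, or to be bounded in number \cite{LKAW,Mehboudi}. Two facts even suggest that no unrestricted model exists. First, pure loss, however strong, never destroys the steerability of all states \cite{Mehboudi}. Second, Barrett's construction uses a separable component of the state to absorb its errors, whereas a Gaussian channel that preserves entanglement has no entanglement-breaking component at all \cite{Shchukin}.

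In this Letter we show that unrestricted models nevertheless exist. For each $n$, a phase-insensitive Gaussian channel that is sufficiently close to breaking entanglement, applied to each of the $n$ modes of $A$, makes every state unsteerable from $A$ to $B$. For one mode on $A$ this gives an LHS model throughout a fixed fraction of the entangled parameter range. To our knowledge, these are the first entangled Gaussian states shown to be unsteerable, or Bell local, for all measurements. We start from a decomposition theorem for a family of positive operators, apply it to channels, and then translate the result into a condition on Schur complements.

\paragraph*{A universal ensemble.}
We identify the Hilbert space of $n$ modes with the Bargmann space \cite{Bargmann} of entire functions on $\CC^n$. Its scalar product is $\ip gf=\int\bar g f\,e^{-|z|^2}dz$, where $dz$ is Lebesgue measure divided by $\pi^n$. The Fock basis is $e_k=z^k/\sqrt{k!}$, the number operator $N$ acts by $(r^Nf)(z)=f(rz)$, and $\tau_x=(1-x)^nx^N$ is a thermal state. We measure the growth of an entire function by
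\begin{equation*}
|f|_\lambda=\sup_z|f(z)|\,e^{-\lambda|z|^2}.
\end{equation*}
For $\xi=(u,v)\in\CC^{2n}$ let $W(\xi)=e^{u\cdot\partial+v\cdot z}$, where the dot product is bilinear. Then
\begin{equation}\label{weyl}
(W(\xi)f)(z)=e^{u\cdot v/2+v\cdot z}f(z+u)\,,\qquad W(\xi)W(\xi')=e^{[\xi,\xi']/2}\,W(\xi+\xi')\,,
\end{equation}
with $[\xi,\xi']=u\cdot v'-v\cdot u'$. The unitary displacements are $D(\alpha)=W(-\bar\alpha,\alpha)$.

Given $\frac12<s<1$, put $X=2s/(1-s^2)>1$ and $T=\sqrt{1+X^2}$, and choose $b>0$ and $\theta$ with
\begin{equation}\label{param}
X^2/T^2\ <\ x_B:=Xb^2\ <\ \theta\ <\ 1\,.
\end{equation}
To an entire function $h$ we associate the vectors and the operator
\begin{equation}\label{K}
h_\xi=e^{-|\xi|^2/4s}\,b^NW(\xi)h\,,\qquad K(h)=\int_{\CC^{2n}}\proj{h_\xi}\,d\xi\,.
\end{equation}
We will see that $K(h)$ is the contribution of one point of phase space to a rank-one POVM element, when the latter is viewed through a thermal attenuator. The first inequality in (\ref{param}) will ensure that this attenuator preserves entanglement. The vectors in (\ref{K}) depend on $h$, so they cannot serve as hidden states. Our first result replaces them by vectors that do not.

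\begin{thm}[One ensemble decomposes every $K(h)$]\label{ens}
Fix $n$, and let $s$ be sufficiently close to $1$, depending on $n$. There are constants $\lambda_*,\nu,c,C>0$, and a family of vectors $\psi$ parametrized by a $\sigma$-finite standard Borel measure space with measure $\mu$, such that $\int\|\theta^{-N/2}\psi\|^2d\mu<\infty$ and the following hold.
(a) $\|\theta^{-N/2}h_\xi\|\leq Ce^{-c|\xi|^2}|h|_{2\lambda_*}$ for all $h$ and $\xi$.
(b) Whenever $|h|_{\lambda_*}\leq1$, there is a measurable function $0\leq F\leq1$ with
\begin{equation}\label{dec}
K(h)=c\,\|h\|^\nu\,\tau_{b^2}+\int F\,\proj\psi\,d\mu\,.
\end{equation}
\end{thm}
\begin{proof} See Appendices~\ref{appA} and \ref{appB}. \end{proof}

The difficulty lies in the bound $F\leq1$. A function $h$ of norm $e^{-j}$ can have a number of relevant Taylor coefficients that grows at least linearly in $j$, and $K(h)$ is very badly conditioned. Specifying each coefficient to exponential accuracy would need $e^{cj^2}$ or more vectors of norm $e^{-j}$, whose total weight diverges. We show instead that $e^{O(\log^2j)}$ vectors suffice. At each length scale, $h$ either contributes negligibly or is a Gaussian times a polynomial of much lower degree, up to a small error. The Gaussian factor can then be removed by a complex symplectic transformation that preserves $|\xi|$, and the argument repeats.

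\paragraph*{Gaussian channels that break incompatibility.}
A channel $\cN$ is {\it incompatibility breaking} \cite{HKRS} if there is a single POVM $\Pi$ on its input such that $\cN^*(M_o)=\int p(o|M,x)\,\Pi(dx)$ for every POVM $M$ on its output. Continuous (standard Borel) outcome sets are allowed. In that case every state $(\cN\otimes\mathrm{id})(\rho)$ satisfies (\ref{lhs}), with the ensemble obtained by measuring $\Pi$ on $\rho$. The property survives composition with any channel on either side.

Let $\cN_{\eta,m}$ be the phase-insensitive Gaussian channel that sends the coherent state $|\alpha\rangle$ to a thermal state with $m$ photons displaced by $\sqrt\eta\,\alpha$. It acts on CMs by
\begin{equation}\label{chan}
V\longmapsto\eta V+y\id\,,\qquad y=2m+1-\eta\,.
\end{equation}
It exists for $m\geq\eta-\min\{1,\eta\}$, and it breaks entanglement exactly when $m\geq\eta$ \cite{Holevo}.

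\begin{thm}[Incompatibility is broken before entanglement]\label{ib}
For every $n$ there is a constant $0<c_n<\frac12$ such that $\cN_{\eta,m}^{\otimes n}$ is incompatibility breaking for all $\eta>0$ and all
\begin{equation}\label{thr}
m\ \geq\ \eta-c_n\min\{1,\eta\}\,.
\end{equation}
\end{thm}
\begin{proof}
In Appendix~\ref{appC} we deduce from Theorem~\ref{ens} that $\cN^{\otimes n}_{\eta_0,(1-c)\eta_0}$ is incompatibility breaking for some $0<c<1$ and $0<\eta_0<\frac12$. Following this channel by pure loss gives $m=(1-c)\eta$ for every $\eta\leq\eta_0$. Preceding it by a quantum-limited amplifier gives $m=\eta-c\eta_0$ for every $\eta\geq\eta_0$. Adding classical noise at the output gives all larger $m$. Hence $c_n=c\eta_0$ works.
\end{proof}

The theorem covers thermal attenuators, additive noise channels and noisy amplifiers. Its margin has the largest possible dependence on $\eta$, because the whole range of $m$ that preserves entanglement has length $\min\{1,\eta\}$.

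The model works as follows. At each point of phase space, most of the weight of a POVM lies in elements whose contribution is almost thermal, and these are simulated by heterodyne detection. The remaining elements are simulated by Theorem~\ref{ens}. As in Barrett's model \cite{Barrett}, hidden variables claimed by no outcome are then redistributed. This creates an error, and here there is no separable component to absorb it. The local errors do, however, sum to zero over outcomes and phase space, and we use this to cancel them exactly.

\paragraph*{Schur complements and the hierarchy of correlations.}
We use the conventions of \cite{LHAW}. A quantum CM obeys $V+i\Omega\geq0$, with $\Omega$ the symplectic form, and the vacuum has $V=\id$. The Schur complement $H/H_B$ of a positive semidefinite block matrix $H$ is the largest $Y_A$ with $H\geq Y_A\oplus0_B$. The matrix relevant to us is
\begin{equation}\label{schur}
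\Sigma_A=(V_{AB}+i\Omega_{AB})\big/(V_B+i\Omega_B)\ \geq\ 0\,.
\end{equation}
When $A$ has one mode, we can write uniquely $\Sigma_A=Y+i(1-\eta)\Omega_A$ with $Y$ real symmetric and $\eta$ real. We put $y=\sqrt{\det Y}$, so that $y\geq|1-\eta|$.

\begin{thm}[Unsteerability from the Schur complement]\label{states}
Let $\rho_{AB}$ be a Gaussian state with $n$ modes on $A$ and any finite number of modes on $B$.
(a) It is unsteerable from $A$ to $B$, for all POVMs, if $\Sigma_A\geq y\gamma_A+i(1-\eta)\Omega_A$ for some pure quantum CM $\gamma_A$, some $\eta>0$ and some $y\geq1+\eta-2c_n\min\{1,\eta\}$.
(b) For $n=1$, the state is entangled exactly when $y<1+\eta$. It is entangled and unsteerable from $A$ to $B$, for all POVMs, whenever
\begin{equation}\label{window}
1+\eta-2c_1\min\{1,\eta\}\ \leq\ y\ <\ 1+\eta\,.
\end{equation}
\end{thm}
\begin{proof}
(a) By local Gaussian unitaries we may assume that the mean vanishes and $\gamma_A=\id$. The hypothesis then gives $V_{AB}-y\id_A\oplus0_B+i(\eta\Omega_A\oplus\Omega_B)\geq0$. With $S=\eta^{-1/2}\id_A\oplus\id_B$, it follows that $S(V_{AB}-y\id_A\oplus0_B)S$ is a quantum CM. Applying (\ref{chan}) to each of its $A$ modes returns $V_{AB}$, and $m=(y+\eta-1)/2$ satisfies (\ref{thr}). Theorem~\ref{ib} concludes the argument.

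(b) For $n=1$, separability is equivalent to positivity of the partial transpose \cite{Simon,WernerWolf}. This reads $\Sigma_A-2i\Omega_A\geq0$, that is, $y\geq|1+\eta|$. Since $y\geq|1-\eta|$, it fails exactly when $y<1+\eta$, and in that case $\eta>0$. Under (\ref{window}) we have $y>0$, and (a) applies with $\gamma_A=Y/y$.
\end{proof}

Thus (\ref{window}) occupies the fraction $c_1$ of the entangled range $|1-\eta|\leq y<1+\eta$, whatever the energy of the state and the size of $B$. In the same variables, an entangled state has $\mathcal G(A\rangle B)>0$ exactly when $y<\eta$. The model can also hold in both directions, and for several copies at once.

\begin{cor}[Entanglement without steering or nonlocality]\label{two}
For every $n$ there is a nonempty open set of entangled two-mode Gaussian states $\rho$ such that $\rho^{\otimes n}$ is unsteerable in both directions, for all collective local POVMs. In particular, $\rho^{\otimes n}$ satisfies every Bell inequality. For each $a>1$ the set contains the squeezed thermal states with
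\begin{equation*}
V_{AB}=\begin{pmatrix}a\id&k\sigma_z\\ k\sigma_z&a\id\end{pmatrix},\qquad\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\end{equation*}
for all $k>a-1$ sufficiently close to $a-1$, depending on $a$ and $n$.
\end{cor}
\begin{proof}
Using $(a\id+i\Omega)^{-1}=(a\id-i\Omega)/(a^2-1)$, one finds $\eta=k^2/(a^2-1)$ and $y=a(1-\eta)$ in either direction. At $k=a-1$ we have $V_{AB}+i\Omega_{AB}>0$, $\eta>0$ and $y=1+\eta$. For slightly larger $k$, both inequalities in (\ref{window}) therefore hold strictly with $c_n$ in place of $c_1$. This is an open condition on $V_{AB}$. Finally, (\ref{schur}) respects direct sums, so Theorem~\ref{states}(a) applies to $\rho^{\otimes n}$.
\end{proof}

\paragraph*{Conclusions.}
Entanglement and steering are different properties of Gaussian states even when every measurement is allowed, and so are entanglement and Bell nonlocality. A noisy optical link can thus distribute entanglement that no single-use test with an untrusted receiver can certify.

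Our models concern one round of measurements on a fixed number of modes, and we claim no uniformity of $c_n$ in $n$. The states of Corollary~\ref{two} are distillable \cite{Giedke}, so they do become nonlocal after processing of sufficiently many copies. The constants produced by our proof are very small, and the optimal threshold in (\ref{thr}) remains to be found. It would be particularly interesting to know whether every fixed ratio $m/\eta>0$ breaks incompatibility at sufficiently high loss. Our argument needs $m/\eta$ to be close to $1$ only because Theorem~\ref{ens} needs $s$ to be close to $1$.

\appendix

\section*{Appendix: Technical proofs}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend on $n$ and, unless stated otherwise, on parameters that have already been fixed.

\section{A small dictionary for entire functions}\label{appA}

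Direct Gaussian integration gives, with $C$ depending only on $n$,
\begin{equation}\label{el1}
\|(4\lambda)^{-N/2}f\|\leq C|f|_\lambda\,,\qquad
\|f(\cdot+w)\|\leq Ce^{|w|^2/4}|f|_{1/8}\,,\qquad
|\ip g{W(\xi)f}|\leq Ce^{C|\xi|^2}|f|_{1/4}|g|_{1/4}\,.
\end{equation}
By the first bound, for $\lambda\leq\frac14$ the Taylor remainder of $f$ beyond degree $j$ has norm at most $C(4\lambda)^{(j+1)/2}|f|_\lambda$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{el2}
|f(z)|^2\leq\ip f{r^Nf}\,e^{|z|^2/r}\qquad(r>0)\,.
\end{equation}
In particular, $|p|_\lambda\leq(2\lambda)^{-d/2}\|p\|$ for polynomials of degree at most $d$ and $\lambda\leq\frac12$.

For a parameter $\delta>0$ we define
\begin{equation*}
M_j(f,g)=\sup_{|\xi|^2\leq10j}e^{-(1/4+\delta)|\xi|^2}\,|\ip g{W(\xi)f}|\,,\qquad M(f,g)=\sup_jM_j(f,g)\,.
\end{equation*}
Our aim is to approximate $f$, as a functional of $g$, with an error that is small compared with $M(f,g)$. We need two preliminary facts. The first explains the role of the exponent $\frac14$.

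\begin{lemma}[Control of the product]\label{prod}
For real $j\geq1$ and $|w|^2\leq j$, with $C$ depending only on $n$,
\begin{equation*}
|f(w)g(w)|\ \leq\ Cj^ne^{10\delta j}M_j(f,g)+Ce^{-j}|f|_{1/8}|g|_{1/8}\,.
\end{equation*}
\end{lemma}
\begin{proof}
The vacuum projector equals $\int e^{-|\zeta|^2/2}D(\zeta)\,d\zeta$. Hence
\begin{equation*}
f(w)\overline{g(w)}=\int e^{-|\zeta|^2/2}\,\ip{g(\cdot+w)}{D(\zeta)f(\cdot+w)}\,d\zeta\,.
\end{equation*}
By (\ref{el1}), the region $|\zeta|^2>4j$ contributes at most $Ce^{-3j/2}e^{j/2}|f|_{1/8}|g|_{1/8}$. By (\ref{weyl}), $W(0,\bar w)D(\zeta)W(w,0)$ equals $e^{-|w|^2/2}W(\xi)$ up to a phase, where $\xi=(w-\bar\zeta,\bar w+\zeta)$. Since $|\xi|^2=2|w|^2+2|\zeta|^2$, the integrand has modulus $e^{-|\xi|^2/4}|\ip g{W(\xi)f}|$. On the region $|\zeta|^2\leq4j$ we have $|\xi|^2\leq10j$, which gives the first term.
\end{proof}

\begin{lemma}[Removal of a Gaussian factor]\label{frame}
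Let $\omega(z)=e^{z\cdot Lz/2}$, where $L$ is complex symmetric and $\|L\|\leq1/100$. There are a unitary map $\xi\mapsto\xi'$ of $\CC^{2n}$ and degree-preserving linear maps $\Phi,\Psi$ on polynomials such that
\begin{equation*}
\ip{q/\omega}{W(\xi)\,\omega p}=\ip{\Psi q}{W(\xi')\,\Phi p}\,.
\end{equation*}
On polynomials of degree at most $d$, where $d\geq1$, the maps $\Phi$, $\Phi^{-1}$ and $\Psi$ have norm at most $C^d$, with $C$ depending only on $n$.
\end{lemma}
\begin{proof}
By the Takagi factorization, a unitary change of variables makes $L$ real and diagonal, and it preserves $|\xi|$. Everything then factorizes over the variables, so we write the argument for one of them. Put $l=\sqrt{1+L^2}$ and
\begin{equation*}
\mathsf a=(\partial-Lz)/l\,,\qquad\mathsf a^+=(z+L\partial)/l\,.
\end{equation*}
This is a rotation of the pair $(\partial,z)$. Hence $[\mathsf a,\mathsf a^+]=1$, and $u\partial+vz=u'\mathsf a+v'\mathsf a^+$ with $|\xi'|=|\xi|$. Moreover, $\mathsf a$ annihilates $\omega$, and the adjoint of $\mathsf a^+$ annihilates $1/\omega$. Normal ordering therefore gives
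\begin{equation*}
\ip{1/\omega}{P(\mathsf a,\mathsf a^+)\,\omega}=\ip{1/\omega}{\omega}\,\ip1{P(\partial,z)1}
\end{equation*}
for every noncommutative polynomial $P$. Both sides of the claimed identity are entire in $\xi$. Comparing their Taylor coefficients proves it, with
\begin{equation*}
\Phi p=p\big((z-L\partial)/l\big)1\,,\qquad\Psi q=\ip\omega{1/\omega}\;q\big((z+L\partial)/l\big)1\,.
\end{equation*}
From $\omega p=(\Phi p)(\mathsf a^+)\,\omega$ we also get $\Phi^{-1}p=p(lz+L\partial/l)1$. The norm bounds follow from $\|(\alpha z+\beta\partial)^k1\|\leq(|\alpha|+|\beta|)^k\sqrt{k!}$.
\end{proof}

\begin{prop}[Dictionary]\label{dict}
There are $\lambda\in(0,1/100]$ and $\delta_0>0$, depending only on $n$, such that the following holds for all $0<\delta\leq\delta_0$ and $0<\epsilon\leq1$. For each integer $j\geq1$ there is a finite set $\cD_j$ of polynomials, of degree at most $j$ and norm at most $e^j$, with $\log|\cD_j|\leq C_\epsilon\log^2(2j)$. For every $f$ with $|f|_\lambda\leq1$, some $r\in\cD_j$ satisfies
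\begin{equation}\label{approx}
|\ip g{f-r}|\ \leq\ \epsilon\,M_j(f,g)+e^{-\lambda j}|g|_\lambda\qquad\text{for all $g$ with $|g|_\lambda<\infty$}\,.
\end{equation}
\end{prop}

It is essential that $\delta_0$ does not depend on $\epsilon$.

\begin{proof}
We choose $\lambda$ first, then a small $\varrho\leq1/100$, then $\delta_0=\varrho^4/40$, and finally a large $j_0$. Until $\lambda$ is fixed, $C$ depends only on $n$. Afterwards it may depend on $\lambda$, but never on $\varrho$, $\delta$, $\epsilon$ or $j$. We prove (\ref{approx}) by induction, with $\epsilon$ replaced by
\begin{equation*}
\epsilon_j=\sum_{j_0\leq i\leq j}e^{-\varrho^4i/8}\,,
\end{equation*}
which is at most $\epsilon$ if $j_0$ is large. We normalize $|g|_\lambda=1$.

For $j<j_0$, replace $f$ by its Taylor polynomial of degree $j$. If $\lambda$ is small, this changes $\ip gf$ by at most $\frac12e^{-\lambda j}$, and the polynomial has norm at most $(1-2\lambda)^{-n/2}\leq e$. A sufficiently fine finite net of such polynomials serves as $\cD_j$.

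Now let $j\geq j_0$ and $R=\sqrt j$. By Lemma~\ref{prod},
\begin{equation*}
\max_{|w|\leq R}|f(w)g(w)|\ \leq\ B:=Cj^ne^{10\delta j}M_j(f,g)+e^{-2\lambda j}\,.
\end{equation*}
We shall find $r$, depending only on $f$, with
\begin{equation}\label{goal}
|\ip g{f-r}|\ \leq\ \epsilon_{j-1}M_j(f,g)+CBe^{-\varrho^4j/2}+Ce^{-2\lambda j}\,.
\end{equation}
Since $10\delta\leq\varrho^4/4$ and $j_0$ is large, this closes the induction.

{\it Step 1: a harmonic profile.} If $|f|\leq e^{-2\lambda j}$ on the ball $|z|\leq R/2$, then $\|f\|\leq e^{-2\lambda j}+Ce^{-j/16}$, and $r=0$ satisfies (\ref{goal}). Otherwise, let $U$ be the Poisson integral of $\log|f|$ over the sphere $|z|=R$ in $\mathds R^{2n}$. As $\log|f|$ and $\log|g|$ are subharmonic,
\begin{equation}\label{profile}
|f|\leq e^U\,,\qquad|g|\leq Be^{-U}\qquad\text{for }|z|<R\,.
\end{equation}
The harmonic function $\lambda j-U$ is nonnegative, and it is at most $3\lambda j$ somewhere in $|z|\leq R/2$. Harnack's inequality and the interior derivative estimates give $|\nabla^kU|\leq C\lambda R^{2-k}$ on that ball, for $0\leq k\leq3$. There we can expand
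\begin{equation}\label{taylor}
U(z)=U(0)+\re\,\kappa\cdot z+\tfrac12\re\,z\cdot L_0z+\bar z\cdot Hz+O(\lambda|z|^3/R)\,.
\end{equation}
Here $|U(0)|\leq C\lambda j$, $|\kappa|\leq C\lambda R$ and $\|L_0\|,\|H\|\leq C\lambda$. The matrix $L_0$ is symmetric, and $H$ is Hermitian and traceless. Put $U_0=\lceil U(0)\rceil$ and
\begin{equation*}
f_0=e^{-U_0-\kappa\cdot z}f\,,\qquad g_0=B^{-1}e^{U_0+\kappa\cdot z}g\,.
\end{equation*}
Both functions are bounded by $e^{1+C\lambda|z|^2}$ on all of $\CC^n$. For $|z|\leq R/2$ this follows from (\ref{profile}) and (\ref{taylor}). For $|z|>R/2$ it follows from $|f|_\lambda,|g|_\lambda\leq1$, $B^{-1}\leq e^{2\lambda j}$ and $j\leq4|z|^2$. We now fix $\lambda$ so small that
\begin{equation*}
|f_0|_{1/100},\ |g_0|_{1/100}\leq e\,,\qquad\|L_0\|,\ \|H\|\leq1/100\,,\qquad|U_0|\leq j/50\,,
\end{equation*}
and that the remainder in (\ref{taylor}) has modulus at most $|z|^3/R$.

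{\it Step 2: two negligible cases.} The adjoint of multiplication by $e^{\kappa\cdot z}$ is translation by $\bar\kappa$. Hence $\ip gf=Be^{-|\kappa|^2}\ip{g_0(\cdot+\bar\kappa)}{f_0(\cdot-\bar\kappa)}$, and (\ref{el1}) yields
\begin{equation}\label{neg}
|\ip gf|\leq CBe^{-|\kappa|^2/2}|f_0|_{1/8}\,.
\end{equation}
If $|\kappa|>\varrho^2R$, then $r=0$ satisfies (\ref{goal}).

Suppose next that $H$ has an eigenvalue below $-4\varrho$, with unit eigenvector $\hat e$. For $|z|\leq\varrho R$ write $z=z_\perp+\zeta\hat e$. Apply the maximum principle to $f_0e^{-z\cdot L_0z/2}$, as a function of $\zeta$, on the disc $|\zeta|\leq\varrho R$. By (\ref{profile}) and (\ref{taylor}), its modulus is at most $\exp(|z_\perp|^2/100-4\varrho^3j+3\varrho^3j)$. Using $|f_0|_{1/100}\leq e$ for $|z|>\varrho R$, we conclude that $|f_0|_{1/8}\leq e^{1-\varrho^3j}$. By (\ref{neg}), $r=0$ works again.

We may therefore assume that $|\kappa|\leq\varrho^2R$ and, since $H$ is traceless, that $\|H\|\leq4n\varrho$.

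{\it Step 3: reduction of the degree.} Choose $L$ with $\|L-L_0\|\leq\varrho$ from a fixed finite net of symmetric matrices of norm at most $1/100$. Put $\omega=e^{z\cdot Lz/2}$, $d=\lceil\varrho^3j\rceil\leq2\varrho^3j$, and
\begin{equation*}
f_1=e^{-U_0}f/\omega\,,\qquad g_1=B^{-1}e^{U_0}\omega g\,.
\end{equation*}
By (\ref{profile}) and (\ref{taylor}), these functions are bounded by $C^d$ for $|z|\leq\varrho R$. By the bounds on $f_0$ and $g_0$, they are bounded by $e^{1+|z|^2/16}$ for $|z|\geq\varrho R/2$. Let $p$ and $q$ be their Taylor polynomials of degree $d$. We claim that
\begin{equation}\label{trunc}
|p|_{1/16},\ |q|_{1/16}\leq C^d\,,\qquad|f_1-p|_{1/8},\ |g_1-q|_{1/8}\leq(C\varrho)^{d/2}\,.
\end{equation}
Indeed, Cauchy's estimate on complex lines bounds the homogeneous part of $f_1$ of degree $k$ by $C^d(|z|/\varrho R)^k$. Summing over $k\leq d$ gives $|p(z)|\leq C^de^{2\varrho|z|^2}$. For $|z|\leq\varrho R/2$, summing over $k>d$ gives
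\begin{equation*}
|f_1(z)-p(z)|\leq C^d(|z|/\varrho R)^d\leq C^d(4d/\varrho^2j)^{d/2}e^{|z|^2/8}\,.
\end{equation*}
For $|z|>\varrho R/2$ we bound $f_1$ and $p$ separately and use $e^{-|z|^2/16}\leq e^{-d/(128\varrho)}\leq(C\varrho)^{d/2}$. The same argument applies to $g_1$, so (\ref{trunc}) holds.

Let $p'=\Phi p$ and $q'=\Psi q$. Combining (\ref{trunc}), (\ref{el1}) and Lemma~\ref{frame}, we obtain
\begin{equation}\label{transfer}
\big|B^{-1}\ip g{W(\xi)f}-\ip{q'}{W(\xi')p'}\big|\leq(C\varrho)^{d/2}e^{C|\xi|^2}\,,
\end{equation}
as well as $|p'|_\lambda,|q'|_\lambda\leq C_0^d$ with $C_0\geq1$ independent of $\varrho$.

{\it Step 4: recursion.} Fix an integer $J$ with $C_0^2e^{-\lambda J}\leq e^{-1}$ and put $j'=Jd$. For small $\varrho$ we have $j'\leq j/2$. The induction hypothesis for $C_0^{-d}p'$ provides $r'\in\cD_{j'}$ with
\begin{equation*}
|\ip{q'}{p'-C_0^dr'}|\ \leq\ \epsilon_{j'}M_{j'}(p',q')+e^{-d}\ \leq\ \epsilon_{j'}B^{-1}M_j(f,g)+(C\varrho)^{d/2}+e^{-d}\,.
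\end{equation*}
The second inequality uses (\ref{transfer}) and $|\xi|^2=|\xi'|^2\leq10Jd$. Define
\begin{equation*}
\tilde r=e^{U_0}C_0^d\,\omega\,\Phi^{-1}r'\,.
\end{equation*}
The degree and norm bounds on $r'$ give $|\Phi^{-1}r'|_{1/200}\leq C^d$. By (\ref{trunc}) and Lemma~\ref{frame}, $B^{-1}\ip g{\tilde r}$ then differs from $\ip{q'}{C_0^dr'}$ by at most $(C\varrho)^{d/2}$. Together with (\ref{transfer}) at $\xi=0$, this gives, for small $\varrho$,
\begin{equation*}
|\ip g{f-\tilde r}|\leq\epsilon_{j'}M_j(f,g)+2Be^{-d}\,,\qquad|\tilde r|_{1/100}\leq e^{j/50}C^d\leq e^{j/10}\,.
\end{equation*}
Let $r$ be the Taylor polynomial of $\tilde r$ of degree $j$. Then $\|r\|\leq e^j$ and $\|\tilde r-r\|\leq C5^{-j}e^{j/10}$, which proves (\ref{goal}).

The case distinctions, and the objects $U_0$, $L$, $p'$ and $r'$, depend on $f$ but not on $g$. Moreover, a nonzero $r$ is determined by the triple $(U_0,L,r')$. Hence $|\cD_j|\leq1+C_\varrho\,j\,|\cD_{j'}|$ with $j'\leq j/2$, and iteration gives the bound on $|\cD_j|$.
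\end{proof}

If $f$ is not too small, the additive error in (\ref{approx}) can be turned into a relative one.

\begin{lemma}[Control of the test function]\label{obs}
After decreasing $\delta_0$, there is $\lambda_1\in(0,\lambda)$, depending only on $n$, with the following property. Suppose that $|f|_{\lambda_1}\leq1$, and that $|f(z_1)|\geq e^{-j}$ for some $z_1$ with $|z_1|^2\leq j$, where $j\geq1$. Then
\begin{equation}\label{obs1}
|g|_\lambda\leq e^{Cj}M(f,g)
\end{equation}
whenever $|g|_\lambda<\infty$. Consequently, for every integer $i\geq C_\epsilon j$ some $r\in\cD_i$ satisfies $|\ip g{f-r}|\leq2\epsilon M(f,g)$ for all such $g$.
\end{lemma}
\begin{proof}
Given $z$, put $R^2=4|z|^2+Jj$ with a large constant $J\geq4$, so that $|z|,|z_1|\leq R/2$. Let $U$ be the Poisson integral of $\log|f|$ over the sphere of radius $R$. Harnack's inequality for $\lambda_1R^2-U$ gives $-U(z)\leq C_1(\lambda_1R^2+j)$, with $C_1$ depending only on $n$. Arguing as in (\ref{profile}) and using Lemma~\ref{prod}, we get
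\begin{equation*}
|g(z)|\leq e^{C_1(\lambda_1R^2+j)}\Big(CR^{2n}e^{10\delta R^2}M(f,g)+Ce^{-R^2}|g|_\lambda\Big)\,.
\end{equation*}
Choose $\lambda_1$ and $\delta_0$ with $C_1\lambda_1+10\delta_0\leq\lambda/8$. For large $J$, the right-hand side is at most $e^{Cj+\lambda|z|^2}M(f,g)+\frac12|g|_\lambda$. This proves (\ref{obs1}). The last claim follows by inserting (\ref{obs1}) into (\ref{approx}).
\end{proof}

\section{The universal ensemble (Theorem~\ref{ens})}\label{appB}

Let $s=1/(1+2\delta)$ with $0<\delta\leq\delta_0$, so that $1/4s=1/4+\delta/2$. We approximate each $h_\xi$ by a dictionary element, and then show by duality that the errors can be absorbed by superpositions of two such elements. Controlling errors by convolutions, as below, is a standard device from the theory of atomic decompositions \cite{FG}.

\begin{proof}[Proof of Theorem~\ref{ens}(a)]
With $b'=b/\sqrt\theta$,
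\begin{equation*}
\|\theta^{-N/2}h_\xi\|^2\leq|h|_{2\lambda_*}^2\int\exp\Big(-\frac{|\xi|^2}{2s}+|u||v|+2b'|v||z|-|z|^2+4\lambda_*|b'z+u|^2\Big)dz\,.
\end{equation*}
For $\lambda_*=0$ the exponent is a quadratic form in $(|u|,|v|,|z|)$. It is negative definite because $b'^2<1/X=1/2s-s/2$. Hence the exponent is at most $-c(|\xi|^2+|z|^2)$ for all small $\lambda_*$. We fix such a $\lambda_*\leq\lambda_1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ens}(b)]
We may assume $h\neq0$. Let $\ell\geq1$ be the integer with $e^{-\ell}<|h|_{2\lambda_*}\leq e^{1-\ell}$. Some $z_1$ satisfies $|h(z_1)|>e^{-\ell+2\lambda_*|z_1|^2}$, and $|h|_{\lambda_*}\leq1$ forces $|z_1|^2\leq\ell/\lambda_*$.

{\it Step 1: recentering.} Given $\xi$, define $\xi_1$ and $\xi_2$ by $\xi_1+\xi_2=\xi$ and $[\xi_2-\xi_1,\zeta]=-\bar\xi\cdot\zeta/s$ for all $\zeta\in\CC^{2n}$. Both are real-linear in $\xi$. By (\ref{weyl}),
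\begin{equation*}
W(\xi_2)W(\zeta)W(\xi_1)=e^{[\xi_2,\xi_1]/2-\bar\xi\cdot\zeta/2s}\,W(\xi+\zeta)\,.
\end{equation*}
Put $f=e^{-C|\xi|^2}W(\xi_1)h$, with $C$ large enough that $|f|_{\lambda_1}\leq1$. Up to a phase, which equals $1$ at $\zeta=0$, we then have
\begin{equation}\label{recenter}
h_{\xi+\zeta}=e^{-|\zeta|^2/4s}\,Q_\xi W(\zeta)f\,,
\end{equation}
where $Q_\xi$ is a scalar multiple of $b^NW(\xi_2)$ that does not depend on $h$.

Let $g$ be a polynomial. Then $Q_\xi^\dagger g$ is a polynomial times the exponential of a linear function, so $|Q_\xi^\dagger g|_\lambda<\infty$. Put $\chi(\zeta)=e^{-2|\zeta|}$ and
\begin{equation*}
I_\xi(g)=\int\chi(\zeta)\,|\ip g{h_{\xi+\zeta}}|\,d\zeta\,.
\end{equation*}
The function $\zeta\mapsto\ip g{Q_\xi W(\zeta)f}$ is entire. Its mean value property gives $|\ip g{h_\xi}|\leq C\int_{|\zeta|\leq1}|\ip g{h_{\xi+\zeta}}|\,d\zeta$ for every $\xi$. It follows that
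\begin{equation}\label{meanv}
|\ip g{h_\xi}|\ \leq\ M(f,Q_\xi^\dagger g)=\sup_\zeta e^{-\delta|\zeta|^2/2}|\ip g{h_{\xi+\zeta}}|\ \leq\ CI_\xi(g)\,.
\end{equation}
Evaluating $f$ at the appropriate translate of $z_1$ shows that Lemma~\ref{obs} applies with $j=C(\ell+|\xi|^2)$. Let $i(\ell,\xi)=\lceil C_\epsilon(\ell+|\xi|^2)\rceil$ with $C_\epsilon$ large. We obtain $r_\xi\in Q_\xi\cD_{i(\ell,\xi)}$ such that
\begin{equation}\label{rel}
|\ip g{h_\xi-r_\xi}|\leq C\epsilon\,I_\xi(g)\,,\qquad|\ip g{r_\xi}|\leq CI_\xi(g)
\end{equation}
for all polynomials $g$, with $C$ independent of $\epsilon$. The second bound and part (a) imply
\begin{equation}\label{size}
\|\theta^{-N/2}r_\xi\|\leq Ce^{-\ell-2|\xi|}\,.
\end{equation}

{\it Step 2: the measure.} Let $\cD(\ell,\xi)$ consist of the elements of $Q_\xi\cD_{i(\ell,\xi)}$ that obey (\ref{size}). By Proposition~\ref{dict}, it has at most $C_\epsilon e^{(\ell+|\xi|)/4}$ elements. Let $w(\xi)\propto e^{-|\xi|}$ be a probability density on $\CC^{2n}$. Our family consists of the vectors
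\begin{equation*}
\psi=r+\mathrm i^kr'\,,\qquad r\in\cD(\ell,\xi)\,,\quad r'\in\cD(\ell,\xi')\,,\quad k=0,1,2,3\,,\quad\ell\geq1\,,
\end{equation*}
where $\mathrm i$ is the imaginary unit. The measure $\mu$ is $w(\xi-\xi')\,d\xi\,d\xi'$ times counting measure in the discrete labels. It does not depend on $h$. The cardinality bound and (\ref{size}) give $\int\|\theta^{-N/2}\psi\|^2d\mu<\infty$.

{\it Step 3: a dual inequality.} Let $G$ be Hermitian, with finitely many nonzero entries in the Fock basis. Define
\begin{equation*}
A(\xi,\xi')=\ip{h_\xi}{Gh_{\xi'}}\,,\qquad\tilde A=(\chi\otimes\chi)*|A|\,,\qquad\mathcal J=\iint w(\xi-\xi')\,|A(\xi,\xi')|\,d\xi\,d\xi'\,.
\end{equation*}
Part (a) shows that $\mathcal J$ is finite. Since $\chi*\chi$ and $\chi*w*\chi$ are at most $Cw$, both $\int\tilde A(\xi,\xi)\,d\xi$ and $\iint w(\xi-\xi')\tilde A(\xi,\xi')\,d\xi\,d\xi'$ are at most $C\mathcal J$. The range of $G$ consists of polynomials, so (\ref{meanv}) and (\ref{rel}) can be used in each argument. They give
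\begin{equation*}
|A(\xi,\xi')-\ip{r_\xi}{Gr_{\xi'}}|\leq C\epsilon\,\tilde A(\xi,\xi')\,.
\end{equation*}
Write $x_-=\max\{-x,0\}$ and $\psi_k=r_\xi+\mathrm i^kr_{\xi'}$. Polarization and the identity $|x|=x+2x_-$ yield
\begin{equation*}
|\ip{r_\xi}{Gr_{\xi'}}|\leq\frac14\sum_k|\ip{\psi_k}{G\psi_k}|=\ip{r_\xi}{Gr_\xi}+\ip{r_{\xi'}}{Gr_{\xi'}}+\frac12\sum_k\ip{\psi_k}{G\psi_k}_-\,.
\end{equation*}
Therefore
\begin{equation*}
|A(\xi,\xi')|\leq A(\xi,\xi)+A(\xi',\xi')+C\epsilon\big[\tilde A(\xi,\xi')+\tilde A(\xi,\xi)+\tilde A(\xi',\xi')\big]+\sum\ip\psi{G\psi}_-\,,
\end{equation*}
where the last sum runs over all members of our family with labels $\ell,\xi,\xi'$. This inequality no longer involves the choice of $r_\xi$. We integrate it against $\frac12w(\xi-\xi')$ and fix $\epsilon$ small enough to absorb the terms with $\tilde A$. The result is
\begin{equation}\label{dual}
\tfrac14\mathcal J\ \leq\ \Tr[GK(h)]+\int\ip\psi{G\psi}_-\,d\mu\,.
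\end{equation}

Next apply (\ref{obs1}) to the pair $(h,b^Ng)$. With (\ref{el1}) and (\ref{meanv}), this gives $|\ip g{b^Ne_k}|\leq(4\lambda)^{|k|/2}e^{C\ell}I_0(g)$. We use this in both arguments of $\ip{b^Ne_k}{Gb^Ne_k}$ and sum over $k$. Since $\chi(\xi)\chi(\xi')\leq Cw(\xi-\xi')$, we get $|\Tr[G\tau_{b^2}]|\leq e^{C\ell}\mathcal J$. As $\|h\|\leq Ce^{-\ell}$, there are constants $\nu$ and $c$, independent of $h$ and $G$, with $c\|h\|^\nu|\Tr[G\tau_{b^2}]|\leq\mathcal J/4$. Now (\ref{dual}) becomes
\begin{equation}\label{dual2}
\Tr\big[G\big(K(h)-c\|h\|^\nu\tau_{b^2}\big)\big]\ \geq\ -\int\ip\psi{G\psi}_-\,d\mu\ =\ \min_{0\leq F\leq1}\int F\,\ip\psi{G\psi}\,d\mu\,.
\end{equation}

{\it Step 4: separation.} The operators $\int F\proj\psi\,d\mu$ with $0\leq F\leq1$ form a convex set. It is compact for entrywise convergence, being a continuous image of a weak-$*$ compact subset of $L^\infty(\mu)$. Any Hermitian operator outside it is therefore strictly separated from it by a matrix $G$ as in Step 3. For $K(h)-c\|h\|^\nu\tau_{b^2}$ this is excluded by (\ref{dual2}), which proves (\ref{dec}).
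\end{proof}

\section{Construction of the parent measurement (Theorem~\ref{ib})}\label{appC}

Fix the data of Theorem~\ref{ens}, and let $t>0$ be small. All constants below, including those in $O(t)$, are independent of $t$, of the POVM and of the points of phase space. We abbreviate $[Y]_\alpha=D(\alpha)YD(\alpha)^\dagger$, so that $\int[Y]_\alpha\,d\alpha=(\Tr Y)\,\id$, and we put $\|Y\|_\theta=\|\theta^{-N/2}Y\theta^{-N/2}\|_1$. Operator integrals are understood weakly. We say that $\int P(\alpha)\proj\alpha\,d\alpha$ has $P$-function $P$. The $P$-function of a thermal state is a Gaussian probability density.

{\it Step 1: the channel.} Put $\eta=T^2b^2t^4$ and $x_A=Xt^4$. Define a normal completely positive map by $\Lambda(\proj\phi)=Z\,K(t^{2N}\phi)$, with $Z$ chosen so that $\Tr\Lambda(\id)=1$. For $h(z)=e^{w\cdot z}$, Gaussian integration over $v$ and then over $u$ gives
\begin{equation*}
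\int e^{-|\xi|^2/2s}\,|(W(\xi)h)(z)|^2\,d\xi\ \propto\ \exp\big(X|z|^2+X|w|^2+2T\re\,w\cdot z\big)\,.
\end{equation*}
For coherent states this means
\begin{equation}\label{Q}
\langle\beta|\,\Lambda(\proj\gamma)\,|\beta\rangle\ \propto\ \exp\big(-(1-x_A)|\gamma|^2-(1-x_B)|\beta|^2+2\sqrt\eta\,\re\,\bar\beta\cdot\gamma\big)\,.
\end{equation}
The left-hand side is a probability density in $(\beta,\gamma)$. In particular, $ZK(1)=(1+O(t))\,\tau_{x_B}$, and $Z$ has a positive limit as $t\to0$. Under this density, the components of $\gamma-\sqrt\eta\,\beta$ are independent complex Gaussians of variance $m+1$, where
\begin{equation*}
m=\frac{x_A(1-x_B-\eta)}{(1-x_A)(1-x_B)-\eta}\,.
\end{equation*}
We claim that, for $\cN=\cN_{\eta,m}^{\otimes n}$,
\begin{equation}\label{rep}
\cN^*(M)=\int\big[\Lambda\big([M]_{-\sqrt\eta\,\alpha}\big)\big]_\alpha\,d\alpha\,.
\end{equation}
Indeed, take $M=\proj\gamma$ and the expectation value in $|\beta\rangle$. On the right we obtain the density of the Gaussian variable just described, namely $(m+1)^{-n}e^{-|\gamma-\sqrt\eta\beta|^2/(m+1)}$. The left-hand side gives the same value, and these values determine a normal map.

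By (\ref{param}), $m/\eta\to X^2/(T^2x_B)<1$ as $t\to0$. It thus suffices to show that $\cN$ is incompatibility breaking for small $t$.

{\it Step 2: regular and irregular outcomes.} Consider first a countable POVM with elements $M_o=\proj{\phi_o}\neq0$. Put
\begin{equation*}
\phi_o^\alpha=D(-\sqrt\eta\,\alpha)\phi_o\,,\qquad S_o^\alpha(r)=\ip{\phi_o^\alpha}{r^N\phi_o^\alpha}\,,
\end{equation*}
so that $\sum_oS_o^\alpha(r)=(1-r)^{-n}$. Call $o$ {\it regular} at $\alpha$ if $S_o^\alpha(t)<2S_o^\alpha(0)$. For an irregular outcome, $S_o^\alpha(t)\leq2[S_o^\alpha(t)-S_o^\alpha(0)]$. Hence the sum of $S_o^\alpha(t)$ over the irregular outcomes is $O(t)$.

Let $h=t^{2N}\phi_o^\alpha$. If $o$ is regular at $\alpha$, the Cauchy--Schwarz inequality gives $|h(z)-h(0)|^2\leq|h(0)|^2(e^{t^3|z|^2}-1)$, and so $|h/h(0)-1|_{2\lambda_*}=O(t)$. By Theorem~\ref{ens}(a),
\begin{equation}\label{reg}
\Lambda(\proj{\phi_o^\alpha})=q_o(\alpha)\big(\tau_{x_B}+E_o(\alpha)\big)\,,\qquad q_o(\alpha)=S_o^\alpha(0)\,,\qquad\|E_o(\alpha)\|_\theta=O(t)\,.
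\end{equation}
If $o$ is irregular, we note that $|h|_{\lambda_*}^2\leq S_o^\alpha(t^2)$ by (\ref{el2}), and that $\|h\|^2=S_o^\alpha(t^4)$. Theorem~\ref{ens}(b), applied to $h/\sqrt{S_o^\alpha(t^2)}$, gives
\begin{equation}\label{irr}
\Lambda(\proj{\phi_o^\alpha})=q_o(\alpha)\,\tau_{b^2}+\int F_o(\alpha,\psi)\proj\psi\,d\mu\,,\qquad q_o(\alpha)=cZ\,S_o^\alpha(t^2)\left(\frac{S_o^\alpha(t^4)}{S_o^\alpha(t^2)}\right)^{\nu/2},
\end{equation}
with $0\leq F_o\leq ZS_o^\alpha(t^2)$. The admissible pairs $(\alpha,F)$ in (\ref{dec}) form a Borel set with compact sections in the metrizable weak-$*$ unit ball of $L^\infty(\mu)$. We can therefore choose $F_o$ measurably in $\alpha$ \cite[Theorem 18.18]{Kechris}. We set $F_o=0$ for regular outcomes and $E_o=0$ for irregular ones. Then
\begin{equation}\label{sums}
q(\alpha):=\sum_{o\ \mathrm{regular}}q_o(\alpha)=1+O(t)\,,\qquad\sum_{o\ \mathrm{irregular}}q_o(\alpha)=O(t)\,,\qquad\sum_oF_o\leq C_2t\,,
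\end{equation}
with a fixed constant $C_2$. Define a probability distribution on outcomes by $p_o(\alpha)=q_o(\alpha)/q(\alpha)$ for regular $o$, and $p_o(\alpha)=0$ otherwise.

{\it Step 3: a regular outcome has weight everywhere.} Suppose that $o$ is regular at $\alpha$, and let $\beta$ be arbitrary. Up to a phase, $\phi_o^\beta=D(\gamma)\phi_o^\alpha$ with $\gamma=\sqrt\eta\,(\alpha-\beta)$. By (\ref{weyl}) and (\ref{el2}),
\begin{equation*}
|\phi_o^\beta(\bar\gamma)|^2\geq q_o(\alpha)\,,\qquad|\phi_o^\beta(z)|^2\leq2q_o(\alpha)\,e^{|z|^2+2(|z|^2+|\gamma|^2)/t}\,.
\end{equation*}
Apply (\ref{el2}) with $r=t^3$ to the first bound, and integrate the second. Since $\eta=O(t^4)$, we get
\begin{equation*}
S_o^\beta(t^3)\geq q_o(\alpha)\,e^{-Ct|\alpha-\beta|^2}\,,\qquad S_o^\beta(t^2)\leq Cq_o(\alpha)\,e^{Ct|\alpha-\beta|^2}\,.
\end{equation*}
If $o$ is regular at $\beta$, then $q_o(\beta)\geq S_o^\beta(t^3)/2$. If it is not, we insert $S_o^\beta(t^4)\geq S_o^\beta(t^3)^2/S_o^\beta(t^2)$ into (\ref{irr}). In both cases
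\begin{equation*}
q_o(\beta)\geq c\,q_o(\alpha)\,e^{-Ct|\alpha-\beta|^2}\,.
\end{equation*}

Now insert (\ref{reg}) and (\ref{irr}) into (\ref{rep}), and let $P_o$ be the $P$-function of the sum of the thermal terms. The $P$-functions of $\tau_{x_B}$ and $\tau_{b^2}$ are bounded below on the unit ball. Hence, for some constant $0<c_0\leq1$ and all $\alpha,\beta$,
\begin{equation}\label{reserve}
P_o(\beta)\geq c_0\,p_o(\alpha)\,e^{-Ct|\alpha-\beta|^2}\,,\qquad\sum_oP_o(\beta)=1+O(t)\,.
\end{equation}

{\it Step 4: the parent POVM.} Choose $\theta_1\in(\theta,1)$ with $1/\theta_1-1\leq(1-\theta)/2$, and let $\Gamma(\gamma)\propto e^{-(1-\theta)|\gamma|^2/4}$ be a probability density on $\CC^n$. Consider the vectors $\psi_{klj}=e_k+\mathrm i^je_l$, where $k,l$ are multi-indices and $j=0,1,2,3$. Let $\mu_*$ give them weights proportional to $\theta_1^{(|k|+|l|)/2}$. We can normalize it so that $\int\proj\psi\,d\mu_*=\tau_{\sqrt{\theta_1}}$.

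The parent POVM $\Pi$ consists of three parts:
\begin{equation*}
\Pi_1=C_2t\,[\proj\psi]_\alpha\,d\mu\,d\alpha\,,\qquad
\Pi_2=w_2\,\Gamma(\beta-\alpha)\,[\proj\psi]_\alpha\,d\mu_*\,d\alpha\,d\beta\,,\qquad
\Pi_3=w_3\proj\alpha\,d\alpha\,.
\end{equation*}
The first part integrates to $w_1\id$ with $w_1=O(t)$. We take $w_2=c_0/4$ and $w_3=1-w_1-w_2$. Then $\Pi$ is a POVM, and it does not depend on $M$.

We begin with provisional probabilities for reporting the outcome $o$.
\begin{itemize}
\item On $\Pi_1$, use $F_o/(C_2t)+p_o(\alpha)\big(1-\sum_{o'}F_{o'}/(C_2t)\big)$. These are probabilities by (\ref{sums}).
\item On $\Pi_2$, use $\frac12\big(p_o(\alpha)+p_o(\beta)\big)$. This produces the operator with $P$-function $w_2\,p_o*\Gamma_*$, where $\Gamma_*$ is a fixed mixture of two Gaussian probability densities. By (\ref{reserve}), $w_2\,p_o*\Gamma_*\leq P_o/2$ for small $t$.
\item On $\Pi_3$, use $\big(P_o-w_2\,p_o*\Gamma_*+\Delta\,p_o\big)/w_3$, where $\Delta=1-w_1-\sum_oP_o=O(t)$. These numbers sum to $1$. They are nonnegative for small $t$, because $P_o\geq c_0p_o$.
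\end{itemize}
Subtracting the resulting operator from $\cN^*(M_o)$ leaves the remainder
\begin{equation}\label{rem}
R_o=\int p_o(\alpha)\,[Y_o(\alpha)]_\alpha\,d\alpha\,,\qquad
Y_o=qE_o-\int\Big(C_2t-\sum_{o'}F_{o'}\Big)\proj\psi\,d\mu-\Delta\proj{e_0}\,.
\end{equation}
Each $Y_o(\alpha)$ is Hermitian, with $\|Y_o(\alpha)\|_\theta=O(t)$. Both $\cN^*(M_o)$ and the provisional operators sum to $\id$ over $o$. Therefore $\bar Y=\sum_op_oY_o$ satisfies
\begin{equation}\label{null}
\int[\bar Y(\alpha)]_\alpha\,d\alpha=0\,.
\end{equation}

{\it Step 5: exact cancellation.} Write $Y\circ Y'=\frac12(YY'+Y'Y)$, and define the Hermitian operators
\begin{equation*}
\Xi_o(\alpha,\beta)=\big(p_o(\alpha)Y_o(\alpha)-p_o(\beta)\bar Y(\alpha)\big)\circ\proj{\beta-\alpha}\,.
\end{equation*}
They satisfy $\sum_o\Xi_o(\alpha,\beta)=0$ for every $\alpha$ and $\beta$. For a coherent state $|\gamma\rangle$ we have
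\begin{equation*}
|\langle e_k|Y|\gamma\rangle|\leq\|Y\|_\theta\,\theta^{|k|/2}e^{-(1-\theta)|\gamma|^2/2}\,,\qquad|\langle\gamma|e_l\rangle|\leq\theta_1^{|l|/2}e^{(1/\theta_1-1)|\gamma|^2/2}\,.
\end{equation*}
By the choice of $\theta_1$ and $\Gamma$, it follows that
\begin{equation}\label{entries}
|\ip{e_k}{\Xi_oe_l}|\leq O(t)\,\big(p_o(\alpha)+p_o(\beta)\big)\,\Gamma(\beta-\alpha)\,\theta_1^{(|k|+|l|)/2}\,.
\end{equation}
Polarization gives
\begin{equation*}
\Xi_o=\frac14\sum_{k,l,j}\re\big(\mathrm i^j\ip{e_k}{\Xi_oe_l}\big)\,\proj{\psi_{klj}}\,.
\end{equation*}
We now replace the probabilities on $\Pi_2$ by
\begin{equation*}
\frac{p_o(\alpha)+p_o(\beta)}2+\frac{\re\big(\mathrm i^j\ip{e_k}{\Xi_o(\alpha,\beta)e_l}\big)}{4w_2\,\Gamma(\beta-\alpha)\,\mu_*(k,l,j)}\,.
\end{equation*}
These numbers sum to $1$ over $o$, and by (\ref{entries}) they are nonnegative for small $t$. The replacement adds to outcome $o$ the operator
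\begin{equation*}
\iint[\Xi_o(\alpha,\beta)]_\alpha\,d\alpha\,d\beta=R_o\circ\!\int\proj\beta\,d\beta\ -\int p_o(\beta)\Big(\int[\bar Y(\alpha)]_\alpha\,d\alpha\Big)\circ\proj\beta\,d\beta=R_o\,,
\end{equation*}
where we used (\ref{null}). Fubini's theorem applies because each of the two terms of $\Xi_o$ obeys (\ref{entries}), and $\int|\ip\phi{D(\alpha)e_k}|^2d\alpha=\|\phi\|^2$ for all $\phi$ and $k$. The corrected probabilities thus reproduce $\cN^*(M_o)$ exactly.

{\it Step 6: arbitrary POVMs.} Every countable POVM is a coarse graining of one with rank-one elements, since $M_o=\sum_kM_o^{1/2}\proj{e_k}M_o^{1/2}$. For a POVM $M$ on a standard Borel space, apply the result to every finite measurable partition and take a weak-$*$ cluster point under refinement. This gives a positive, normalized and finitely additive map $E\mapsto f_E\in L^\infty(\Pi)$ with $\int f_E\,d\Pi=\cN^*(M(E))$. If $E_i\downarrow\emptyset$, evaluating this identity in a faithful state shows that $f_{E_i}\downarrow0$ almost everywhere. The map is therefore countably additive, and on a standard Borel space it is represented by a Markov kernel. This completes the proof of Theorem~\ref{ib}. \hfill$\square$

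\end{document}
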